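\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nnreals}{\mathbb{R}_{\ge 0}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\adv}{\mathsf{ADV}}
\DeclareMathOperator{\trace}{trace}

\title{A Short Proof for Learning-Augmented Online\\ Linear and Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grigorescu, Lin, Silwal, Song, and Zhou (NeurIPS 2022) showed that online covering linear and semidefinite programs can be solved efficiently within a constant factor of any feasible advice and, at the same time, within a logarithmic factor of the optimum. We give a self-contained proof of their theorem whose core takes half a page. The algorithm repeats one explicit update. The analysis rests on the observation that no variable grows by more than a factor of $6n$ during the second half of the run. We need no phases, differential equations, dual updates, or switching between solutions, and we invoke no earlier online algorithm.

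The same update handles box constraints. For semidefinite programs with box constraints, we use a hypothesis that is implicit in the original proof, and we show that the bound fails without it.
\end{abstract}

\section{Introduction}
An online covering algorithm receives constraints one by one and must satisfy each on arrival, without ever lowering a variable. With $n$ variables, the best possible competitive ratio is $\Theta(\log n)$ \cite{BN09}. A prediction of the solution can help to beat this bound, but the prediction may be wrong, and the algorithm must then remain competitive.

Bamas, Maggiori, and Svensson \cite{BMS20} achieved both goals for set cover. Grigorescu, Lin, Silwal, Song, and Zhou \cite{GLSSZ22} achieved them for general covering linear programs (LPs) and semidefinite programs (SDPs), with fractional advice. The simplest route we know to their cost bounds is due to Roie Levin \cite[Appendix B]{GLSSZ22}. It is a reduction to the problem without advice, so most of the work lies in the classical theorem that it cites. Here we prove the whole result directly, including the classical part and the bound on the number of updates.

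\paragraph{Preliminaries.}
A cost vector $c\in\R^n_{>0}$ and an advice vector $x'\in\nnreals^n$ are given in advance. A vector is \emph{feasible} if it satisfies the constraints of all rounds. We assume that a feasible vector exists, write $\opt$ for the least cost of one, and put $\adv=c^Tx'$. Logarithms are in base $2$. As usual, a logarithmic factor inside $O(\cdot)$ is taken to be at least $1$.

\begin{definition}
An algorithm with output $x$ is \emph{$R$-robust} if $c^Tx\le R\cdot\opt$ for every advice, and \emph{$C$-consistent} if $c^Tx\le C\cdot\adv$ for every feasible advice.
\end{definition}

\subsection{Our Contributions}

\paragraph{Online covering linear programs.}
The rows $A_1,\dots,A_m$ of a matrix $A=(a_{ij})\in\nnreals^{m\times n}$ arrive one per round, and the problem is to
\begin{equation}\label{eq:lp}
\text{minimize } c^Tx \text{ over } x\in\nnreals^n \text{ subject to } Ax\ge\mathbf 1 .
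\end{equation}
For a confidence parameter $\lambda\in[0,1]$, the main theorem of \cite[Theorem 2.1]{GLSSZ22} gives an $O(1/(1-\lambda))$-consistent algorithm that always satisfies
\begin{equation}\label{eq:old-cost}
c^Tx\le\min\left\{O\Big(\frac1{1-\lambda}\Big)\adv+O(\log(\kappa n))\,\opt,\ \ O\Big(\log\frac{\kappa n}{\lambda}\Big)\opt\right\},
\end{equation}
and for which the number of violating constraints is
\begin{equation}\label{eq:old-count}
O\Big(n\,\log\frac{c^Tx}{\alpha}\,\log(n\beta\,c^Tx)\Big).
\end{equation}
Here $\kappa\ge1$ is a condition number of the constraints, $\alpha=\min_{j:a_{1j}>0}c_j/a_{1j}$, and $\beta=\max_{i,j}a_{ij}/c_j$. Our proof gives the following stronger form, in which $\lambda$, $\kappa$, and $\beta$ do not appear.

\begin{theorem}[Informal]\label{thm:lp-inf}
Online covering LPs have a $6$-consistent, $O(\log n)$-robust algorithm that makes $O(n\log(c^Tx/\alpha))$ updates.
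\end{theorem}

Theorem~\ref{thm:lp} is the formal statement. Levin's reduction already removes $\lambda$ and $\kappa$ from the cost bounds; our contribution is the proof.

\paragraph{Online covering semidefinite programs.}
Now $A_1,\dots,A_n$ are symmetric positive semidefinite (PSD) $d\times d$ matrices, known in advance. Symmetric matrices $0\preceq B^{(1)}\preceq\dots\preceq B^{(m)}$ arrive one per round, and in round $i$ the problem is to
\begin{equation}\label{eq:sdp}
\text{minimize } c^Tx \text{ over } x\in\nnreals^n \text{ subject to } \sum_{j=1}^n x_jA_j\succeq B^{(i)} .
\end{equation}
The SDP form of the main theorem \cite[Theorem 3.1]{GLSSZ22} has the same consistency and the same bounds \eqref{eq:old-cost} and \eqref{eq:old-count}, with \eqref{eq:old-count} counting updates. Our LP proof covers it without change (Theorem~\ref{thm:sdp}).

\begin{theorem}[Informal]
The guarantees of Theorem~\ref{thm:lp-inf} also hold for online covering SDPs, with one eigenvector computation per update.
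\end{theorem}

\paragraph{Adding box constraints.}
For $x\in[0,1]^n$, Theorems 2.4 and 3.2 of \cite{GLSSZ22} replace $\kappa n$ in \eqref{eq:old-cost} by a sparsity parameter $s$, and replace \eqref{eq:old-count} by $O(n\log s\log(c^Tx/\alpha))$. We recover the LP statement in full (Theorem~\ref{thm:lp-box}). The original SDP proof assumes that a violated direction of sparsity at most $s$ is always available. We recover the SDP statement under the same assumption (Theorem~\ref{thm:sdp-box}). With $s$ defined as printed and no such assumption, the statement is false (Proposition~\ref{prop:counter}).

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
Proof & Robustness & Consistency & Total number of updates\\
\hline
\cite{GLSSZ22} & phases, continuous primal-dual & piecewise growth rates & case analysis in each phase\\
Levin with \cite{BN09} & phases, continuous primal-dual & switching & needs \cite{GLQ21}\\
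Levin with \cite{GN14} & duals that rise and fall & switching & not treated\\
This work & second half of the run & one additive term & AM--GM\\
\hline
\end{tabular}
\caption{What each proof for covering LPs uses, with cited results unfolded.}
\label{tab:compare}
\end{table}

\subsection{Overview of Our Techniques}

\paragraph{Previous approaches.}
A multiplicative update loses a factor equal to the logarithm of the range through which a variable moves. With arbitrary coefficients, this range is not bounded in terms of $n$. Buchbinder and Naor \cite{BN09} control it by guessing $\opt$ and restarting whenever the guess doubles, and \cite{EKN16,GLQ21,GLSSZ22} follow them. Gupta and Nagarajan \cite{GN14} avoid restarts, but their analysis lowers old dual variables and must bound the resulting loss. Chan, Huang, and Kang \cite{CHK15} pass to a convex surrogate objective and its Fenchel dual. Table~\ref{tab:compare} compares the proofs for the problem with advice.

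\paragraph{The update.}
We start from the discrete step of \cite{GN14}, which has a multiplicative part and an additive part; the step size and the estimate of a step's cost are theirs. We make two changes. The additive part is spread over \emph{all} variables, including those absent from the constraint, as in the fixed-share rule of Herbster and Warmuth \cite{HW98}. An equal amount is spent on a multiple of the advice, which is a gradual form of Levin's switch.

\paragraph{Showing robustness and consistency.}
Measure time by the sum $\tau$ of the step sizes. The amount spent on each variable always lies between $\tau/n$ and $3\tau$. So between times $\tau/2$ and $\tau$, each variable moves through a range of at most $6n$. Thus the second half of the run lasts $O(\log n)\,\opt$, and the first half is no longer than the second. The second half plays the role of the last phase in \cite{BN09}, but it exists only in the analysis. For consistency, the algorithm owns all of $x'$ by time $\adv$, and it stops there if $x'$ is feasible.

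\subsection{Additional Background and Related Work}

\paragraph{Analyses without duals.}
Direct comparison with an offline solution is a well-established method. For set cover, it is done with an entropy potential in \cite{BGMN19}, and nonconstructively with martingales in \cite{KMPS26}. Anand, Ge, Kumar, and Panigrahi \cite{AGKP22} use a potential to compete with multiple predictions, and obtain robustness from a classical algorithm used as a black box. Appendix~\ref{app:sparse} adapts their potential.

\paragraph{Other ingredients.}
Replacing an SDP constraint by a violated linear constraint comes from Elad, Kale, and Naor \cite{EKN16}. Removing tight variables from a constraint follows \cite{EKN16,GLSSZ22}. Counting steps through a variable that grows by a constant factor appears in \cite{GK07,GLQ21}. The primal-dual method of \cite{GLSSZ22} was extended to convex objectives in \cite{GLS24}; we consider only linear ones.

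\subsection{Organization}
Section~\ref{sec:lp} treats LPs and Section~\ref{sec:sdp} treats SDPs. Two side results, which these sections do not use, are in the appendices: a bound in terms of row sparsity (Appendix~\ref{app:sparse}) and the counterexample for SDPs with box constraints (Appendix~\ref{app:counter}).

\section{A Primal Algorithm for Online Covering Linear Programs}\label{sec:lp}

Call $a\in\nnreals^n$ a \emph{cut} for $x$ if
\[
a^Tx<1\le a^Tz\qquad\text{for every feasible } z .
\]
In particular, $a\ne0$. For LP \eqref{eq:lp}, we use the violated row itself as the cut. Algorithm~\ref{alg:main} also uses a probability vector $p$, which is $p_j=1/n$ unless stated otherwise.

\begin{algorithm}[htb]
\caption{Online Covering with Advice}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets0$ and $w\gets x'/\adv$. \Comment{$w\gets0$ if $x'=0$}
\For{each arriving constraint}
  \While{the constraint is violated}
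    \State Take a cut $a$ for $x$ and set $\eta\gets\min_{j:a_j>0}c_j/a_j$.
    \State For each $j\in[n]$, set $\theta_j\gets\eta a_j/c_j$ and
    $x_j\gets(1+\theta_j)\,x_j+\eta\,(p_j/c_j+w_j)$.
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $x$ never decreases. By the choice of $\eta$, all $\theta_j$ lie in $[0,1]$ and at least one of them equals $1$.

\begin{theorem}\label{thm:lp}
Algorithm~\ref{alg:main} solves LP \eqref{eq:lp} online with
\[
c^Tx\le6\log(12n)\,\opt,
\]
using at most $1+n\log(c^Tx/\alpha)$ updates. If $x'$ is feasible, then also $c^Tx\le6\,\adv$.
\end{theorem}

\begin{proof}
Consider the first $N\ge1$ updates of the run. Let $\eta_t$ and $\theta_{tj}$ be the values used in update $t$, and let $x^{(t)}$ be its result. Put $\tau_t=\eta_1+\dots+\eta_t$, $\tau=\tau_N$, and $x=x^{(N)}$. Update $t$, with cut $a$, costs $\eta_t(a^Tx^{(t-1)}+1+c^Tw)\le3\eta_t$. Hence
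\begin{equation}\label{eq:cost}
c^Tx\le3\tau .
\end{equation}
Multiplying $1\le a^Tz$ by $\eta_t$ gives
\begin{equation}\label{eq:charge}
\eta_t\le\sum_{j}c_jz_j\,\theta_{tj}\qquad\text{for every feasible } z .
\end{equation}

\paragraph{Robustness.}
Let $h$ be the first index with $\tau_h\ge\tau/2$, and fix $j$. The terms $\eta_tp_j/c_j$ alone give $c_jx^{(h)}_j\ge\tau/(2n)$, while $c_jx_j\le3\tau$ by \eqref{eq:cost}. So variable $j$ grows by a factor of at most $6n$ after update $h$. Update $t$ multiplies it by at least $1+\theta_{tj}\ge2^{\theta_{tj}}$, since $\theta_{tj}\in[0,1]$. Therefore
\[
\sum_{t=h}^N\theta_{tj}\le1+\log(6n)=\log(12n).
\]
Sum \eqref{eq:charge} over $t=h,\dots,N$ with $z$ optimal. Since $\tau_{h-1}<\tau/2$, we get
\[
\frac\tau2\le\sum_{t=h}^N\eta_t\le\log(12n)\,\opt .
\]
By \eqref{eq:cost}, $c^Tx\le6\log(12n)\,\opt$.

\paragraph{Consistency.}
Let $x'$ be feasible and let $a$ be the cut of update $N$. Then $a^Tx'\ge1$, so $\adv>0$. The terms $\eta_tw_j$ alone give $x^{(N-1)}\ge\tau_{N-1}x'/\adv$, and hence
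\[
1>a^Tx^{(N-1)}\ge\tau_{N-1}/\adv .
\]
Also $\eta_N\le\adv$, by \eqref{eq:charge} with $z=x'$. Thus $\tau\le2\,\adv$, and $c^Tx\le6\,\adv$ by \eqref{eq:cost}.

\paragraph{Bounding the number of updates.}
We have $\eta_1=\alpha$, so $c_jx_j^{(1)}\ge\alpha/n$ for all $j$. Every later update at least doubles some variable. By the AM--GM inequality,
\[
2^{N-1}\Big(\frac\alpha n\Big)^n\le\prod_jc_jx_j\le\Big(\frac{c^Tx}{n}\Big)^n,
\]
that is, $N\le1+n\log(c^Tx/\alpha)$. Together with robustness, this bounds $N$ in terms of the instance alone. So every while loop ends, and it ends with its constraint satisfied.
\end{proof}

Theorem~\ref{thm:lp} implies \cite[Theorem 2.1]{GLSSZ22} for all $\lambda$ at once. The consistency bound and both bounds in \eqref{eq:old-cost} follow from $\kappa\ge1$ and $0\le\lambda\le1$. The bound \eqref{eq:old-count} follows because every violating constraint causes an update and $\beta\,c^Tx\ge A_1x\ge1$.

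The proof used only the defining property of a cut and the value of $\eta_1$. Moreover, \eqref{eq:cost}, \eqref{eq:charge}, and the consistency argument hold for any probability vector $p$, even one that changes from update to update.

\subsection{Adding Box Constraints}\label{sec:lp-box}

Now feasible vectors and the advice lie in $[0,1]^n$. We run Algorithm~\ref{alg:main}, but we output the capped vector $\bar x_j=\min\{x_j,1\}$, and the while loop tests $\bar x$. Let $T=\{j:x_j\ge1\}$. Suppose that $\bar x$ violates an inequality $g^Tz\ge b$, with $g\ge0$, that holds for all feasible $z$. Then every feasible $z$ satisfies
\[
0\le\sum_{j\notin T}g_jx_j<b-\sum_{j\in T}g_j\le\sum_{j\notin T}g_jz_j .
\]
So the following vector is a cut for $x$:
\begin{equation}\label{eq:residual}
a_j=\frac{g_j}{b-\sum_{\ell\in T}g_\ell}\quad(j\notin T),\qquad a_j=0\quad(j\in T).
\end{equation}
We use this cut, with $g$ the violated row and $b=1$, and we take $p=a/\|a\|_1$. The sparsity in \cite[Theorem 2.4]{GLSSZ22} is
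\[
s=\max_{i\in[m],\,T\subseteq[n]}\left\{\frac{\sum_{j\notin T}a_{ij}}{1-\sum_{j\in T}a_{ij}}\ :\ \sum_{j\in T}a_{ij}<1\right\},
\]
so every cut that we use has $\|a\|_1\le s$.

\begin{theorem}\label{thm:lp-box}
This algorithm solves LP \eqref{eq:lp} with box constraints online with
\[
c^T\bar x\le3\log(2s+2)\,\opt,
\]
using at most $n\log(2s+2)$ updates. If $x'$ is feasible, then also $c^T\bar x\le6\,\adv$.
\end{theorem}

\begin{proof}
Consistency was proved above, since $\bar x\le x$. Consider the first $N$ updates and fix $j$. Since $\eta p_j/c_j=\theta_j/\|a\|_1\ge\theta_j/s$, update $t$ multiplies $x_j+1/s$ by at least $1+\theta_{tj}\ge2^{\theta_{tj}}$. This quantity starts at $1/s$. Just before the last update with $\theta_{tj}>0$, if there is one, it is below $1+1/s$, because $j\notin T$. Hence
\[
\sum_{t=1}^N\theta_{tj}\le\log(s+1)+1=\log(2s+2).
\]
Summing \eqref{eq:charge} gives $\tau\le\log(2s+2)\,\opt$, and \eqref{eq:cost} gives the cost bound. Every update has some $\theta_{tj}=1$, so $N\le\sum_{t,j}\theta_{tj}\le n\log(2s+2)$.
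\end{proof}

\section{A Primal Algorithm for Covering Semidefinite Programming}\label{sec:sdp}

For SDPs we only have to supply the cuts. Write $M\otimes V=\trace(M^TV)$, which is nonnegative when $M$ and $V$ are PSD. In round $i$, call a PSD matrix $V$ \emph{violated by $x$} if $\sum_jx_j(A_j\otimes V)<B^{(i)}\otimes V$. If $x$ violates \eqref{eq:sdp}, then $V=vv^T$ is violated, where $v$ is an eigenvector of $\sum_jx_jA_j-B^{(i)}$ with a negative eigenvalue. A violated $V$ has $B^{(i)}\otimes V>0$, and we use the vector
\begin{equation}\label{eq:sdp-cut}
a_j=\frac{A_j\otimes V}{B^{(i)}\otimes V}.
\end{equation}
Rounds with $B^{(i)}=0$ require nothing, so assume $B^{(1)}\ne0$. In the first update, where $x=0$, we choose $V=I$. As in \cite{GLSSZ22}, we now put $\alpha=\min_{j:A_j\ne0}c_j\trace(B^{(1)})/\trace(A_j)$.

\begin{theorem}\label{thm:sdp}
With the vectors \eqref{eq:sdp-cut}, Algorithm~\ref{alg:main} solves SDP \eqref{eq:sdp} online with
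\[
c^Tx\le6\log(12n)\,\opt,
\]
using at most $1+n\log(c^Tx/\alpha)$ updates. If $x'$ is feasible, then also $c^Tx\le6\,\adv$.
\end{theorem}

\begin{proof}
We have $a\ge0$, and $a^Tx<1$ because $V$ is violated. A feasible $z$ satisfies $(\sum_jz_jA_j-B^{(i)})\otimes V\ge0$, that is, $a^Tz\ge1$. So $a$ is a cut. The choice $V=I$ gives $\eta_1=\alpha$, and the proof of Theorem~\ref{thm:lp} applies.
\end{proof}

As before, this implies \cite[Theorem 3.1]{GLSSZ22}. An update takes one eigenvector computation and $O(nd^2)$ further arithmetic operations. For rational data, the number of updates is polynomial in the input length.\footnote{It suffices to bound $\log(\opt/\alpha)$. Let $\mu$ be the least positive eigenvalue of $S=\sum_jA_j$. Feasibility gives $\ker S\subseteq\ker B^{(m)}$, so $(\trace(B^{(m)})/\mu)\mathbf 1$ is feasible. Since $\mu$ is a nonzero root of the characteristic polynomial of $S$, the quantity $\log(1/\mu)$ is at most polynomial in the input length. The same is clear for $\log(1/\alpha)$.}

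\subsection{Adding Box Constraints}\label{sec:sdp-box}

For a round $i$, a set $T\subseteq[n]$, and a PSD matrix $V$, let
\[
\rho(i,T,V)=\frac{\sum_{j\notin T}A_j\otimes V}{B^{(i)}\otimes V-\sum_{j\in T}A_j\otimes V}
\]
whenever the denominator is positive. We run the algorithm of Section~\ref{sec:lp-box} with $g_j=A_j\otimes V$ and $b=B^{(i)}\otimes V$, where $V$ is violated by $\bar x$.

\begin{theorem}\label{thm:sdp-box}
Let $s$ be any number such that the violated matrix used in each update has $\rho(i,T,V)\le s$. Then all bounds of Theorem~\ref{thm:lp-box} hold for SDP \eqref{eq:sdp} with box constraints.
\end{theorem}

\begin{proof}
The cut \eqref{eq:residual} vanishes on $T$ and has $\|a\|_1=\rho(i,T,V)\le s$. The proof of Theorem~\ref{thm:lp-box} uses nothing else.
\end{proof}

Theorem 3.2 of \cite{GLSSZ22} is stated with $s$ equal to
\begin{equation}\label{eq:smin}
s_{\min}=\max_{i,T}\ \min_V\ \rho(i,T,V).
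\end{equation}
(Pairs $(i,T)$ for which no $V$ has a positive denominator are omitted. Otherwise $T=[n]$ would make $s_{\min}$ infinite on every feasible instance.) Its proof uses, in each iteration, a matrix $V$ that is violated and also has $\rho(i,T,V)\le s_{\min}$. Given such matrices, Theorem~\ref{thm:sdp-box} yields the claimed bounds. They need not exist, however, because the minimum in \eqref{eq:smin} also ranges over matrices that are not violated. Appendix~\ref{app:counter} shows that no algorithm can avoid this difficulty.

\section{Conclusion}
One discrete update suffices for learning-augmented online covering, for both LPs and SDPs. Its multiplicative term ties the cost to the optimum, its uniform term confines the variables to a range of $6n$ over the second half of the run, and its advice term ends the run once feasible advice has been paid for. We have not optimized the constants. It would be interesting to know whether the second-half argument also shortens the proofs for convex objectives in \cite{GLS24}.

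\appendix

\section{Robustness in Terms of Row Sparsity}\label{app:sparse}

If each row of $A$ has at most $k$ nonzero entries, Levin's reduction combined with \cite{GN14} is $O(\log k)$-robust. This refinement also has a short direct proof. Take $p$ uniform on the support of the cut, which is essentially the update of \cite{GN14} with our advice term added. We track the quantity $x_j+z_j/k$, as the potential of \cite{AGKP22} does.

\begin{theorem}
With this choice of $p$, Algorithm~\ref{alg:main} is $6$-consistent and $6\log(4k+2)$-robust for LP \eqref{eq:lp}.
\end{theorem}

\begin{proof}
Consistency was proved in Section~\ref{sec:lp}. A coordinate with $\theta_j=1$ raises $a^Tx$ by at least $1/k$, so every while loop ends. Let $z$ be optimal. In update $t$, with cut $a$, put $u_{tj}=\min\{1,a_jz_j\}$ if $x^{(t-1)}_j<2z_j$, and $u_{tj}=0$ otherwise. Coordinates of the second kind contribute at most $a^Tx^{(t-1)}/2<1/2$ to $a^Tz\ge1$. Hence $\sum_ju_{tj}\ge1/2$.

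Fix $j$ with $z_j>0$ and put $\phi_{tj}=\eta_tu_{tj}/(c_jz_j)$. Since $\phi_{tj}\le\theta_{tj}\le1$ and $p_j\ge u_{tj}/k$, update $t$ multiplies $x_j+z_j/k$ by at least $1+\phi_{tj}\ge2^{\phi_{tj}}$. This quantity starts at $z_j/k$, and it is below $(2k+1)z_j/k$ just before any update with $\phi_{tj}>0$. So $\sum_t\phi_{tj}\le\log(2k+1)+1$, and
\[
\frac\tau2\le\sum_{t,j}\eta_tu_{tj}=\sum_{j:z_j>0}c_jz_j\sum_t\phi_{tj}\le\log(4k+2)\,\opt .
\]
Now apply \eqref{eq:cost}.
\end{proof}

\section{The Sparsity Hypothesis for SDPs with Box Constraints}\label{app:counter}

The following example rules out $O(\log(s_{\min}/\lambda))$-robustness for every fixed $\lambda>0$. It adds one variable and one constraint to the standard halving lower bound for online fractional set cover. It concerns the definition \eqref{eq:smin} as printed in \cite{GLSSZ22}; we make no claim about the sparsity measure of \cite{EKN16}.

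\begin{proposition}\label{prop:counter}
For every integer $\sigma\ge2$ and every online algorithm, there is a covering SDP with box constraints and feasible advice for which $s_{\min}\le\sigma$ and the algorithm's expected cost is at least $(\sigma/8)\,\opt$.
\end{proposition}

\begin{proof}
Replacing the algorithm's vector by its expectation, we may assume that it is deterministic. Take a variable $x_0$ of cost $\sigma$, variables $x_1,\dots,x_{2^\sigma}$ of cost $1$, and the advice $x'=\mathbf 1$. The possible constraints are
\[
\sigma x_0\ge1\qquad\text{and}\qquad x_0+\sum_{j\in S}x_j\ge1\quad(S\subseteq[2^\sigma]).
\]
Encode them by diagonal matrices with one position per constraint. The matrix $A_j$ lists the coefficients of $x_j$, and $B^{(i)}$ is the indicator of the constraints released so far. Release $\sigma x_0\ge1$ first.

If $0\in T$, then no $V$ has a positive denominator, because $A_0\succeq I\succeq B^{(i)}$. If $0\notin T$, then the diagonal matrix $V$ that selects the first constraint has $\rho(i,T,V)=\sigma$. Hence $s_{\min}\le\sigma$.

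Let $S_0=[2^\sigma]$. For $r=0,\dots,\sigma-1$, release the constraint of $S_r$. After the algorithm responds, split $S_r$ into two halves of equal size and let $S_{r+1}$ be a half with the smaller sum of variables. If $x_0$ ever reaches $1/2$, the algorithm pays at least $\sigma/2$. Otherwise each of the $\sigma$ disjoint sets $S_r\setminus S_{r+1}$ has sum at least $1/4$, and the algorithm pays at least $\sigma/4$. On the other hand, setting $x_0=1/\sigma$ and setting the single variable in $S_\sigma$ to $1$ is feasible, so $\opt\le2$.
\end{proof}

\end{document}
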